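# Causal Inference without Learning the Facilitating Score: Minimax Rates under Tree-Structured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference trees remove confounding by finding strata of constant propensity and constant effect, which requires fewer strata than subjects. We determine when this requirement can be dropped. We assume strong ignorability, overlap, a bounded outcome, and a fixed number $p$ of covariates whose density is bounded above and below. The propensity score is an unknown tree, or an average of trees, with $K$ leaves in all. The baseline outcome is arbitrary.

When the covariate density is known, the minimax error for the overlap-weighted effect is $n^{-1/2}+(K/n^2)^{1/3}$. The minimax integrated squared error for an individual effect with $J\ge2$ leaves is $(J+\sqrt{JK})/n$. Both rates hold up to logarithms. Effects can therefore be estimated with nearly $n^2$ unknown strata, almost all of them empty.

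When the density is unknown and $p\ge2$, the two rates become $n^{-1/2}+K/n$ and $(J+K)/n$, up to logarithms and an arbitrarily small power of $K$. We also locate the boundary of consistent estimation for the average causal effect, and for the overlap-weighted effect when extra covariate records from an arbitrary distribution are available.

**Keywords:** causal inference, confounding, facilitating score, interaction, minimax rate, observational study, recursive partitioning

## 1. Introduction

Covariates affect an observational comparison in two ways. They influence who is treated, and they modify the effect of treatment. Su, Kang, Fan, Levine, and Yan (2012) combined these roles in the facilitating score. Their causal inference tree (CIT) approximates the score by a piecewise constant function and compares treated and control subjects within each leaf. Their weak version of the score leaves the baseline outcome unrestricted.

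Their consistency theorem assumes continuous regression functions and leaves that shrink in diameter while growing in sample size. It does not say how much confounding and interaction a study of $n$ subjects can withstand. A natural guess is that the trees must have fewer than $n$ leaves, since otherwise they cannot be learned.

Later methods are consistent with that guess. Causal trees and forests rely on comparisons within learned leaves (Athey and Imbens, 2016; Wager and Athey, 2018). Yi and Bradic (2026) handle an additive step propensity by locating its jumps. With a $K$-leaf propensity and an arbitrary baseline, the product-of-errors bound of double machine learning (Chernozhukov et al., 2018) is of order $\sqrt{K/n}$. Balancing weights in the manner of Hirshberg and Wager (2021) improve this to $K/n$, up to logarithms. Neither bound is informative for $K\ge n$.

Two lines of work go further in other models.

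- Zeng et al. (2024) estimate a homogeneous effect with $o(n^2)$ covariate categories. Their categories are observed, so subjects who share one can be paired. Our strata are unknown.
- Higher-order estimators attain minimax rates over Hölder classes (Robins et al., 2008, 2009; Kennedy et al., 2024; Liu and Neykov, 2026). These methods localize on cubes. Resolving $K$ parallel slabs of unknown orientation takes more than $K^p$ cubes, so that approach requires $K\ll n^{2/p}$ here.

We show that the answer depends on what is known about the covariate distribution. Under the assumptions listed in the abstract, the results are as follows. Rates are truncated at one. Logarithms are omitted, as are arbitrarily small powers in the last row and the last column.

| | Density known | Density unknown, $p\ge2$ |
|---|---|---|
| Overlap-weighted effect, absolute error | $n^{-1/2}+(K/n^2)^{1/3}$ | $n^{-1/2}+K/n$ |
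| Individual effect with $J\ge2$ leaves, squared error | $(J+\sqrt{JK})/n$ | $(J+K)/n$ |
| Average effect, boundary of consistency | $K\min(J,K)=n^2$ | $K=n$ |

In the first column, effects are estimable far beyond the point where the facilitating score can be learned, and the dimension enters only through logarithms. In the second column, no method substantially improves on learning the score. The lower bounds there use an average of two trees. For a single tree we prove them with $K^{p/(p+1)}$ in place of $K$.

Knowledge of the design is also known to matter in linear models (Kong and Valiant, 2018) and in Hölder models (Aronow and Lopatto, 2026; Hou and Li, 2026). Here it squares the amount of confounding that can be removed.

Section 2 sets out the model. Section 3 presents the estimators and their rates for a known density. Section 4 treats an unknown density, and Section 5 treats arbitrary covariate distributions. Section 6 contains a discussion. Proofs are in the appendices.

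## 2. Tree-Structured Facilitating Scores

### 2.1 Causal Inference

We observe $n$ independent copies of $(Y,T,\mathbf X)$, where $T\in\{0,1\}$ and $Y=Y_T\in[0,1]$. Treatment assignment is strongly ignorable. Write

$$e(\mathbf x)=P(T=1\mid\mathbf x),\qquad \mu(\mathbf x)=E(Y_0\mid\mathbf x),\qquad \delta(\mathbf x)=E(Y_1-Y_0\mid\mathbf x),$$

so that $E(Y\mid\mathbf X,T)=\mu+T\delta$. The pair $(e,\delta)$ is the coarsest weak facilitating score.

We consider the individual causal effect (ICE) $\delta$, the average causal effect (ACE) $\Delta=E\delta(\mathbf X)$, and the overlap-weighted effect (see Li, Morgan, and Zaslavsky, 2018). With $v=e(1-e)$, the last is

$$\Delta_O=\frac{E(v\delta)}{E(v)}=\frac{E\{Y(T-e)\}}{E\{T(T-e)\}}.\tag{1}$$

All three coincide when the effect is constant.

### 2.2 The Model

A tree function is constant on the leaves of a recursive partition by axis-parallel binary splits. We place no condition on depth, leaf size, or jump size.

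**Definition 1** *The model $\mathcal P(K,J)$ consists of the distributions for which*

*(i) $\mathbf X$ has a density $w$ on $[0,1]^p$ with $1/2\le w\le2$;*

*(ii) $1/4\le e\le3/4$, and $e$ is a convex combination of $[0,1]$-valued tree functions with at most $K$ leaves in all;*

*(iii) $\delta$ is a tree function with at most $J$ leaves.*

*The baseline $\mu$ is any measurable function. The model $\mathcal P(K,\infty)$ omits (iii).*

Let $\|\cdot\|$ be the Lebesgue $L_2$ norm. The minimax risks are

$$R_O=\inf_{\hat\Delta}\sup_{\mathcal P(K,\infty)}E|\hat\Delta-\Delta_O|,\qquad R_I=\inf_{\hat\delta}\sup_{\mathcal P(K,J)}E\|\hat\delta-\delta\|^2 .$$

Estimators may use $K$ and $J$. We say that the density is *known* if they may also use $w$.

Unless stated otherwise, $1\le K\le n^2$ and $2\le J\le n$. We write $L=\log n$. Constants $c$ and $C$ depend only on $p$, and on $\varepsilon$ where it appears.

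## 3. Causal Inference via Signed Stratification

When $K$ is much larger than $n$, only a small fraction of subjects share a leaf with anyone, and we do not know the shapes of the leaves. We therefore stratify on many fixed grids at once. The grids receive positive and negative weights, chosen so that comparisons across leaf boundaries cancel in expectation.

### 3.1 Signed Stratification

For a vector $\mathbf a$ of $p$ nonnegative integers, grid $\mathbf a$ cuts coordinate $j$ into $2^{a_j}$ equal intervals. Put $|\mathbf a|=\sum_ja_j$. For $N=2^\ell$ with $\ell\ge1$, define

$$k(\mathbf x,\mathbf x')=\sum_{i=0}^{p-1}(-1)^i\binom{p-1}{i}\sum_{|\mathbf a|=\ell-i}2^{|\mathbf a|}\,1\{\mathbf x,\mathbf x'\text{ share a cell of grid }\mathbf a\},\tag{2}$$

and let $Af=\int k(\cdot,\mathbf x')f(\mathbf x')\,d\mathbf x'$. This is the sparse grid formula of Smolyak (1963), in the combination form of Griebel, Schneider, and Zenger (1992). The following properties are elementary.

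**Lemma 2** *Let $\Lambda=C\ell^{p-1}$. The operator $A$ is an orthogonal projection of rank at most $\Lambda N$, and $\int|k(\mathbf x,\mathbf x')|\,d\mathbf x'\le\Lambda$. Every $e$ in Definition 1 satisfies $\|e-Ae\|_1\le K\Lambda/N$.*

The last bound is in $L_1$. This is what allows the baseline to be merely bounded.

### 3.2 Estimating Causal Effects

---
**Algorithm 1** Signed Stratification

Input $N$ and a working density $\hat w$ with values in $[1/2,2]$.

1. Take disjoint subsamples $\mathcal L_1,\mathcal L_2$ of size $\lfloor n/3\rfloor$, with sample averages $P_1,P_2$.
2. Compute $\tilde e(\mathbf x)=P_1\{k(\mathbf x,\mathbf X)T/\hat w(\mathbf X)\}$, and set $D=T-\tilde e(\mathbf X)$.
3. Set $\hat\Delta_O=P_2(YD)/\max\{P_2(TD),3/16\}$, truncated to $[-1,1]$.
4. Let $\mathcal G$ be the $[-1,1]$-valued trees with at most $J$ leaves whose cut points and values are multiples of $n^{-2}$. Choose $\hat\delta\in\arg\min_{f\in\mathcal G}\max_{g\in\mathcal G}\hat S(f,g)$, where
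$$\hat S(f,g)=P_2\big[(g-f)\{Y-T(f+g)/2\}D\big].$$

---

When $N\gg n$, the function $\tilde e$ is far too noisy to estimate the propensity, but its bias is small. Steps 2 and 3 use the undersmoothing and double sample splitting of Robins et al. (2008) and Newey and Robins (2018). They take $O(n\log^pn)$ operations. Step 4 is a tournament (compare Lugosi and Mendelson, 2020) built on the residualization of Nie and Wager (2021). It is an exhaustive search, and we make no claim about its speed.

### 3.3 Minimax Rates

**Theorem 3** *Let $\hat w$ be independent of $\mathcal L_1$ and $\mathcal L_2$.*

*(a) With $N\asymp(Kn)^{2/3}L^{(p-1)/3}$, every distribution in $\mathcal P(K,\infty)$ satisfies*
$$E|\hat\Delta_O-\Delta_O|\le C\left\{n^{-1/2}+\left(\frac{KL^{2p-2}}{n^2}\right)^{1/3}+E\|\hat w-w\|\right\}.$$

*(b) With $N\asymp n\sqrt{K/J}$, every distribution in $\mathcal P(K,J)$ satisfies*
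$$E\|\hat\delta-\delta\|^2\le C\left\{L^{2p}\,\frac{J+\sqrt{JK}}{n}+E\|\hat w-w\|^2\right\}.$$

For a known density we take $\hat w=w$. The resulting bounds are sharp up to logarithms.

**Theorem 4** *Suppose that $\mathbf X$ is known to be uniform and $e$ is known to be a single tree. Even then,*
$$R_O\ge c\{n^{-1/2}+(K/n^2)^{1/3}\},\qquad R_I\ge c\min\{1,(J+\sqrt{JK})/n\}.$$
*The first bound holds already for constant effects.*

Confounding and interaction thus enter through their product. A partition on which both $e$ and $\delta$ are constant can need $JK$ cells. Filling those cells takes $JK$ subjects, whereas about $J+\sqrt{JK}$ subjects suffice to estimate the ICE.

**Remark** Exact knowledge of $w$ is not needed for consistency. A truncated histogram computed from the unused third of the sample is $L_2$-consistent for every fixed $w$ in Definition 1. So for each fixed unknown density, $\hat\Delta_O$ is consistent uniformly over $(e,\mu,\delta)$ whenever $K=o(n^2/L^{2p-2})$.

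## 4. Unknown Covariate Density

The conclusion of the remark cannot be made uniform in $w$.

**Theorem 5** *Let the density be unknown, $p\ge2$, and $0<\varepsilon<1/2$. Put $\gamma=1-\varepsilon$. Then*
$$c\min\{1,\,n^{-1/2}+K^\gamma/n\}\le R_O\le C(n^{-1/2}+KL/n),$$
$$c\min\{1,\,(J+K^\gamma)/n\}\le R_I\le C(J+K)L/n .$$
*The lower bounds hold when $e$ is an average of two trees. They hold for a single tree with $\gamma=p/(p+1)-\varepsilon$. In either case, if $K^\gamma\ge n$, then $R_O\ge c$ already for constant effects.*

The proof of the lower bound takes $e$ to be a row effect plus a column effect on a fine grid. Each subject is viewed as an edge joining a row to a column. With many more rows and columns than subjects, the resulting graph consists of small acyclic components.

Any function on the edges of an acyclic graph is a row effect plus a column effect. We use this to show that the probabilities of the observable components obey no algebraic constraint. A small change in the treatment effect can then be offset exactly by changes in $w$, $e$ and $\mu$.

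The same tools locate the boundary for the ordinary ACE.

**Theorem 6** *Let $K=\lfloor n^\kappa\rfloor$ and $J=\lfloor n^\iota\rfloor$ with fixed $\kappa,\iota\ge0$. Consider uniformly consistent estimation of $\Delta$ over $\mathcal P(K,J)$.*

*(a) With a known density, it is possible if $\kappa+\min(\kappa,\iota)<2$ and impossible if $\kappa+\min(\kappa,\iota)>2$.*

*(b) With an unknown density and $p\ge2$, it is possible if $\kappa<1$ and impossible if $\kappa>1$.*

## 5. Extension to Arbitrary Covariate Distributions

Administrative databases often hold covariates for many more people than were followed up. Such records can replace both the knowledge of $w$ and the assumption that a density exists. Suppose that we have $m\ge n$ independent covariate records, of which the first $n$ include $(T,Y)$.

**Theorem 7** *Let $\mathbf X$ have any distribution on $\mathbb R^p$, let $e$ satisfy condition (ii) of Definition 1, and let $\mu$ and $\delta$ be arbitrary. There is an estimator with*
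$$E|\hat\Delta_O-\Delta_O|\le C(\log m)^{p/2}\left\{\frac{K}{\min(m,n^2)}\right\}^{1/4}.$$
*For $p\ge2$, no estimator is uniformly consistent if $K\ge n^2$, or if $K\ge m^{1+\varepsilon}$ for a fixed $\varepsilon>0$. This remains true for constant effects.*

Removing confounding by $K$ unknown strata thus takes about $K$ covariate records, but only about $\sqrt K$ observed treatments and outcomes.

## 6. Discussion

A tree-structured facilitating score is useful even when it is too complex to learn. If the covariate distribution can be estimated, signed stratification exploits the score without finding any of its splits. If the density is unknown and arbitrarily rough, learning the score is nearly optimal over averages of trees.

Several questions remain open. For a single tree and an unknown density, we only place the boundary of consistency between $K=n$ and $K=n^{1+1/p}$. Theorems 6 and 7 locate boundaries but do not give matching rates. Our constants and logarithms grow with $p$, so the results concern fixed dimension. We have not studied adaptation to unknown $K$ and $J$, or numerical performance. Finally, the lower bounds apply to the greedy CIT algorithm, but the upper bounds do not concern it.

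## Appendix A. Proofs of Lemma 2 and Theorem 3

We write $n$ for the size of each subsample, which changes only constants. We use Bernstein's inequality in the following form. If $n$ iid variables are bounded by $b$ and have second moment at most $s^2$, then with probability at least $1-2\exp(-d)$ their average is within $C(s\sqrt{d/n}+bd/n)$ of its mean.

**Proof of Lemma 2.** In one dimension, let $E_a$ average over dyadic intervals of length $2^{-a}$, and let $E_{-1}=0$. The operators $H_{\mathbf a}=\bigotimes_j(E_{a_j}-E_{a_j-1})$ are mutually orthogonal projections. They sum to the identity, and $H_{\mathbf a}$ has rank at most $2^{|\mathbf a|}$.

In $\sum_{|\mathbf a|\le\ell}H_{\mathbf a}$, the coefficient of $\bigotimes_jE_{b_j}$ with $|\mathbf b|=\ell-i$ is
$$\sum_{s\le i}(-1)^s\binom ps=(-1)^i\binom{p-1}i .$$
This sum is therefore $A$. The rank and kernel bounds follow by counting grids.

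For an interval $I$ and $a\ge1$, the function $(E_a-E_{a-1})1_I$ is bounded by $1/2$. It is supported on at most two intervals of length $2^{1-a}$. Its $L_1$ norm is thus at most $2^{1-a}$, which also holds for $a=0$. For any box $Q$,
$$\|1_Q-A1_Q\|_1\le\sum_{|\mathbf a|>\ell}2^{p-|\mathbf a|}\le C\ell^{p-1}2^{-\ell}.$$
Finally, $e$ is a combination of at most $K$ box indicators with coefficients in $[0,1]$. ∎

**Proof of Theorem 3.** Condition on $\hat w$ and put $\eta=\|\hat w-w\|$. The mean of $\tilde e$ is $\bar e=A(ew/\hat w)$. Since $A$ is a contraction in $L_2$, every bounded $u$ satisfies
$$\left|\int u(e-\bar e)\right|\le\|u\|_\infty K\Lambda/N+2\|u\|\eta.\tag{3}$$
By the symmetry of $k$,
$$\int u\tilde e=P_1\{(Au)(\mathbf X)T/\hat w(\mathbf X)\}.\tag{4}$$
The summands in (4) are bounded by $2\Lambda\|u\|_\infty$ and have second moment at most $8\|u\|^2$.

*(a)* Let $V$ be $Y$ or $T$, and put $u=wE(V\mid\mathbf x)$. By (3), the bias of $P_2(VD)$ for $E\{V(T-e)\}$ is at most $C(K\Lambda/N+\eta)$.

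By (4), its conditional mean given $\mathcal L_1$ has variance at most $C/n$. Its expected conditional variance is at most $C(1+E\|\tilde e\|^2)/n$. Since $\iint k^2$ is the rank of $A$, we have $E\|\tilde e\|^2\le C(1+\Lambda N/n)$. The mean absolute error is therefore at most
$$C\{n^{-1/2}+\sqrt{\Lambda N}/n+K\Lambda/N+\eta\}.$$
The denominator in (1) is at least $3/16$ and $|\Delta_O|\le1$, so the ratio obeys the same bound. Substituting $N$ proves (a).

*(b)* Put $|h|^2=\int h^2vw$, which is equivalent to $\|h\|^2$. With $T-e$ in place of $D$, the expectation of $\hat S(f,g)$ would be
$$S(f,g)=\tfrac12\left(|f-\delta|^2-|g-\delta|^2\right).$$
We have $\log\#\mathcal G\le CJL$. Take $d=CJL$ large enough that the following bounds hold simultaneously for all $f,g\in\mathcal G$, with probability at least $1-1/n$. Write $h=g-f$ and $u=hwE\{Y-T(f+g)/2\mid\mathbf x\}$, so that $|u(\mathbf x)|\le4|h(\mathbf x)|$ pointwise.

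First, $E(\hat S\mid\mathcal L_1)-S=\int u(e-\tilde e)$. By (3), (4) and Bernstein's inequality, its absolute value is at most
$$C\{K\Lambda/N+\|h\|\eta+\|h\|\sqrt{d/n}+\Lambda d/n\}.\tag{5}$$

Second, each cell $Q$ appearing in (2) contains at most $C\{n\operatorname{vol}(Q)+L\}$ points of $\mathcal L_1$. Hence
$$U:=1+\sup|\tilde e|\le C\Lambda(1+NL/n).$$

Third, $\int h^2|\tilde e|\le2P_1\int h^2(\mathbf x)|k(\mathbf x,\mathbf X)|\,d\mathbf x$. The summands on the right are nonnegative, are bounded by $C\Lambda$, and have mean at most $C\Lambda\|h\|^2$. Thus $\int h^2|\tilde e|\le C\Lambda(\|h\|^2+d/n)$.

Given $\mathcal L_1$, the summands of $\hat S$ are therefore bounded by $CU$ and have second moment at most $CU\Lambda(\|h\|^2+d/n)$. Apply Bernstein's inequality again, add (5), and use the arithmetic–geometric mean inequality. This gives
$$|\hat S(f,g)-S(f,g)|\le\tfrac18|f-g|^2+\rho,\qquad\rho=C\{U\Lambda d/n+K\Lambda/N+\eta^2\}.\tag{6}$$

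Rounding $\delta$ gives $f^*\in\mathcal G$ with $|f^*-\delta|^2\le C/n$. Since $|f-g|^2\le2|f-\delta|^2+2|g-\delta|^2$, inequality (6) and the definition of $\hat\delta$ yield
$$\tfrac14|\hat\delta-\delta|^2-\tfrac34|f^*-\delta|^2-\rho\le\hat S(\hat\delta,f^*)\le\max_g\hat S(f^*,g)\le\tfrac34|f^*-\delta|^2+\rho .$$
So $|\hat\delta-\delta|^2\le C/n+8\rho$. The exceptional event adds at most $4/n$ to the risk. Substituting $N$ proves (b). ∎

## Appendix B. Proof of Theorem 4

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Two priors.* Suppose two priors give data laws within $1/4$ in total variation and, each with probability at least $0.9$, put a parameter on opposite sides of a gap of length $a$. Then its minimax absolute error is at least $ca$.
- *Assouad's lemma.* Suppose $\delta$ can take either of two values, a distance $a$ apart, on each of $J'$ disjoint sets of volume $\lambda$. If changing one choice moves the data law by at most $1/2$ in total variation, then $R_I\ge cJ'\lambda a^2$.

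Outcomes are binary throughout, and all constructions depend on $x_1$ alone. Put $T'=2T-1$ and $Y'=2Y-1$.

**The bound on $R_O$.** The term $n^{-1/2}$ comes from two constant effects with $e=1/2$. It dominates unless $K\ge\sqrt n$, which we now assume. Cut the $x_1$ axis into $B=\lceil C_0(nK)^{2/3}\rceil\ge n$ equal cells, and put $\pi=K/(40B)$.

Under the first hypothesis, each cell independently receives $s=0$ with probability $1-\pi$, and $s=\pm1/2$ with probability $\pi/2$ each. In that cell, $(T',Y')$ has mass function $(1+sT')(1+sY')/4$. The effect is zero. By Markov's inequality, $e$ has at most $K$ leaves with probability at least $19/20$.

Under the second hypothesis, every cell has the average mass function $(1+\pi T'Y'/4)/4$. Here $e=1/2$ and the effect is the constant $\pi/4$.

Write the ratio of the first mass function to the second as $1+u_s$. Let $\xi=\langle u_s,u_{s'}\rangle$ for independent $s,s'$, with the inner product taken under the second mass function. Then $E\xi=0$, $|\xi|\le C$, and $E\xi^2\le(E\langle u_s,u_s\rangle)^2\le C\pi^2$.

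Let $\xi_1,\dots,\xi_B$ be independent copies of $\xi$. Since $n\le B$, the second moment of the mixture likelihood ratio is
$$E\Big(1+B^{-1}\sum_b\xi_b\Big)^n\le\{E\exp(n\xi/B)\}^B\le\exp(Cn^2\pi^2/B).$$
This is as close to one as we wish when $C_0$ is large. Conditioning the first prior on having at most $K$ leaves adds at most $1/20$ to the total variation distance. Hence $R_O\ge c\pi\ge c(K/n^2)^{1/3}$.

**The bound on $R_I$.** Take $e=1/2$ and $J-1$ adjacent intervals of length $1/(2n)$, each with effect $0$ or $1/4$. Each is empty with probability at least $1/2$. So $R_I\ge cJ/n$, which suffices when $J>K$.

Suppose $J\le K$. For $|s|\le1/4$, let $Q_s$ have mass function $\{1+s(T'+Y')\}/4$. Under $Q_s$,
$$e=\frac{1+s}2,\qquad\delta=-\frac{s^2}{1-s^2},\qquad\text{and}\qquad\frac{Q_s+Q_{-s}}2=Q_0.\tag{7}$$
Put $J'=J-1$, $b=\lfloor(K-1)/J'\rfloor$ and $\lambda=\min(\sqrt b/n,1/J')$. Take $J'$ adjacent intervals of length $\lambda$, starting at zero, and cut each into $b$ equal pieces.

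On each interval, either use $Q_0$ throughout, or use $Q_{\pm1/4}$ with an independent random sign on each piece. Use $Q_0$ outside the intervals. These distributions lie in $\mathcal P(K,J)$, and the effect on an interval is $0$ or $-1/15$.

By (7), the two choices for an interval give the same conditional data law unless two subjects share one of its pieces. That event has probability at most $n^2\lambda^2/(2b)\le1/2$. Thus $R_I\ge cJ'\lambda\ge c\min(1,\sqrt{JK}/n)$. ∎

## Appendix C. Proof of Theorem 5

### C.1 Upper Bounds

We may assume $K\le n$. Put $\rho=KL/n$. Round the corners and coefficients of combinations of $K$ boxes to multiples of $n^{-2}$, and truncate the resulting functions to $[1/4,3/4]$. This gives a class $\mathcal E$ with $\log\#\mathcal E\le CKL$, containing some $e^*$ with $\|e^*-e\|_1\le C/n$.

Fit $\hat e\in\mathcal E$ by least squares on a third subsample $\mathcal L_0$. The excess loss of any $e'\in\mathcal E$ has mean $\int(e'-e)^2w$, and its second moment is at most a constant times this mean. Bernstein's inequality gives $\|\hat e-e\|^2\le C\rho$ with probability at least $1-1/n$.

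For the ICE, run step 4 of Algorithm 1 with $D=T-\hat e$. Given $\mathcal L_0$, the summands of $\hat S$ are bounded, their second moment is at most $C\|h\|^2$, and their bias is at most $C\|h\|\|\hat e-e\|$. So (6) holds with remainder $C(J+K)L/n$, and the rest of that proof is unchanged.

For $\Delta_O$ we use balancing weights, following Hirshberg and Wager (2021). Let $V$ be $Y$ or $T$, and let
$$\mathcal H=\{e'-\hat e:\ e'\in\mathcal E,\ \|e'-\hat e\|^2\le C\rho\}.$$
Choose weights $g_i\in[0,1]$, for $i\in\mathcal L_2$, to minimize $\max_{h\in\mathcal H}|P_1(Vh)-P_2(gh)|$. The choice $g_i=E(V\mid\mathbf X_i)$ and Bernstein's inequality show that the minimum is at most $C\rho$ with probability at least $1-1/n$.

Estimate $E\{V(T-e)\}$ by $P_1\{V(T-\hat e)\}-P_2\{g(T-\hat e)\}$. This equals
$$P_1\{V(T-e)\}-P_2\{g(T-e)\}+\big[P_1\{V(e-\hat e)\}-P_2\{g(e-\hat e)\}\big].$$
The first term is unbiased, with variance at most $1/n$. The weights do not use the treatments in $\mathcal L_2$, so the second term has mean zero and variance at most $1/n$.

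In the bracket, replacing $e$ by $e^*$ costs $C/n$ in expectation. The result is at most $C\rho$ outside an event of probability $2/n$. Taking the ratio as in Algorithm 1 proves the bound.

### C.2 Matching the Probabilities of Patterns

A *pattern* is a finite hypergraph whose vertices are divided into parts. Each edge has one vertex in every part and carries a mark $z=(t,y)\in\{0,1\}^2$. No vertex is isolated. Patterns are identified up to isomorphisms that preserve parts and marks.

A *kernel* is a function $W(\mathbf a,z)$, where $\mathbf a$ lists one type in $\{1,\dots,r\}$ for each part. Give the vertices of a pattern $F$ independent uniform types, and define
$$t(F,W)=E\prod_{\text{edges}}W(\text{types of the edge},\ \text{mark of the edge}).$$
We use kernels of the form
$$W(\mathbf a,z)=\omega(\mathbf a)\,e(\mathbf a)^t\{1-e(\mathbf a)\}^{1-t}\{\mu(\mathbf a)+t\theta\}^y\{1-\mu(\mathbf a)-t\theta\}^{1-y}.\tag{8}$$

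Fix $M$ and consider two cases.

- *Case 1.* There are two parts, and $e(\mathbf a)=\{f(a_1)+g(a_2)\}/2$. The set $\mathcal A$ consists of the connected acyclic patterns with $1$ to $M$ edges. Put $\Phi_F=t(F,W)$.
- *Case 2.* There are $p$ parts and $R$ kernels with a common $\theta$. Kernel $W_i$ has a direction $j_i$, and $e(\mathbf a)=f_i(a_{j_i})$. The set $\mathcal A$ consists of the patterns with $1$ to $M$ edges for which, in at least one part, the edges have distinct vertices. Put $\Phi_F=R^{-1}\sum_it(F,W_i)$.

Let $\xi$ collect all values of $\omega$, $\mu$, and $f,g$ or $f_i$. Then $\Phi(\xi,\theta)=(\Phi_F)_{F\in\mathcal A}$ is a polynomial map. Let $\Xi$ be the open set on which $\omega\in(1,2)$ and all other entries of $\xi$ lie in $(1/4,3/4)$.

**Lemma 8** *In either case, for suitable $r$, $R$ and directions, there are $\xi,\xi'\in\Xi$ and $\theta\in(0,1/4)$ with $\Phi(\xi,0)=\Phi(\xi',\theta)$.*

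The passage from linear independence to an open image adapts an idea of Erdős, Lovász, and Spencer (1979) on subgraph densities.

**Proof.** Until the last step, set $\theta=0$ and allow all real parameter values.

*Linear independence.* Take $r=M$. Suppose that $\sum_{F\in\mathcal A}c_Ft(F,W)=0$ for every single kernel of the permitted form, in every direction in Case 2. Suppose also that $c\ne0$.

Among patterns with $c_F\ne0$, choose one with the most vertices, and let $G$ be its unmarked hypergraph. It has no repeated edges. Identify the vertices in each part of $G$ with distinct types, and let $\omega$ vanish off the edges of $G$.

Consider the coefficient of $\prod_{\mathbf a\in G}\omega(\mathbf a)$. It comes from type assignments that map the edges of some $F$ bijectively to those of $G$. Such a map is onto the vertices of $G$. When $c_F\ne0$, maximality forces it to be an isomorphism of unmarked hypergraphs. Hence
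$$\sum_{\mathbf z}\nu_{\mathbf z}\,c_{(G,\mathbf z)}\prod_{\mathbf a\in G}e(\mathbf a)^{t_{\mathbf a}}\{1-e(\mathbf a)\}^{1-t_{\mathbf a}}\mu(\mathbf a)^{y_{\mathbf a}}\{1-\mu(\mathbf a)\}^{1-y_{\mathbf a}}=0,\tag{9}$$
where $\mathbf z$ runs over the markings of $G$, and $\nu_{\mathbf z}>0$ counts automorphisms.

The values $\mu(\mathbf a)$ on the edges of $G$ are free. So are the values $e(\mathbf a)$. In Case 1, solve for $f$ and $g$ outward from a root of $G$. In Case 2, use a direction in which the edges have distinct vertices. The products in (9) are then linearly independent polynomials. So every $c_{(G,\mathbf z)}$ vanishes, which is a contradiction.

*Full rank.* Every $t(F,W)$ vanishes at $\omega=0$, so no nontrivial combination of them has zero derivative on all permitted kernels. The ranges of the Jacobians of $(t(F,W))_{F\in\mathcal A}$ therefore span $\mathbb R^{\mathcal A}$. Choose finitely many kernels $W_1,\dots,W_R$ whose ranges already span.

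In Case 2, the Jacobian of $\Phi(\cdot,0)$ is then surjective at $(W_1,\dots,W_R)$. In Case 1, take $r=RM$ and place the $W_i$ on diagonal blocks, with $\omega=0$ elsewhere. A connected pattern with $q$ vertices has $t(F,W)=R^{-q}\sum_it(F,W_i)$. So the Jacobian is again surjective at one point.

*Conclusion.* Some maximal minor of the Jacobian is a nonzero polynomial, so it is nonzero at some $\xi\in\Xi$. The implicit function theorem gives the required $\xi'\in\Xi$ for all sufficiently small $\theta>0$. ∎

### C.3 Indistinguishable Studies

Fix $M>1/\varepsilon$ and apply Lemma 8. The resulting $\theta$ depends only on $p$ and $\varepsilon$. Let $n_0$ be a large sample size, and put $B=\lceil n_0^{1+\varepsilon}\rceil$.

In Case 1, cut each of $x_1$ and $x_2$ into $B$ equal slabs, and assign a type to every slab. The propensity is then an average of two trees with $B$ leaves each.

In Case 2, cut $x_1$ into $B$ equal blocks. Within each block, cut every coordinate into $b=\lceil n_0^{1/p}\rceil$ equal slabs. Assign one of the $R$ kernels to each block and a type to each of its slabs. The propensity is then a single tree with at most $Bb$ leaves.

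An assignment $\alpha$ and formula (8) define a function $W_\alpha(\mathbf x,z)$ with total mass $Z_\alpha\in(1,2)$. The distribution $W_\alpha/Z_\alpha$ has covariate density in $[1/2,2]$. Its effect is the constant $0$ under $(\xi,0)$, and the constant $\theta$ under $(\xi',\theta)$.

Under each hypothesis, give $\alpha$ prior probability proportional to $Z_\alpha^{n_0}$. The marginal density of $n_0$ observations is then proportional to
$$E_{\alpha\text{ uniform}}\prod_{i=1}^{n_0}W_\alpha(\mathbf x_i,z_i).\tag{10}$$

Regard occupied slabs as vertices and subjects as marked edges. Let $\Omega$ be the event that every connected component (Case 1), or the pattern of every occupied block (Case 2), belongs to $\mathcal A$. On $\Omega$, expression (10) is the product of the corresponding $\Phi_F$. By Lemma 8, the two marginal laws have the same conditional law given $\Omega$.

We next show that $P(\Omega)\to1$ uniformly in $\alpha$, using only $w\le2$.

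- A component or block holds more than $M$ subjects with probability at most $Cn_0^{M+1}/B^M$, which tends to zero.
- In Case 1, the expected number of cycles, including repeated edges, is at most $C\sum_{q\ge2}(2n_0/B)^q$, which tends to zero.
- In Case 2, the expected number of sets of at most $M$ subjects that share a block and have a repeated slab in every coordinate is at most
$$\sum_{q=2}^M(2n_0)^qB^{1-q}(q^2/b)^p\le Cn_0/B\to0 .$$

The total variation distance between the two marginal laws thus tends to zero.

### C.4 Lower Bounds

For $K$ below any fixed constant, the claims follow from Theorem 4. Otherwise take $n_0=\lceil K^\gamma\rceil$. The constructions use at most $K-2$ leaves when $K$ is large, because
$$(1-\varepsilon)(1+\varepsilon)<1\qquad\text{and}\qquad\Big(\frac p{p+1}-\varepsilon\Big)\Big(1+\frac1p+\varepsilon\Big)<1 .$$
If $n_0\ge n$, the constant effects $0$ and $\theta$ cannot be distinguished, and both risks are at least $c$.

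If $n_0<n$, put $\lambda=n_0/(10n)$. Compress the construction into $\{x_1\le\lambda\}$ and give that region mass $\lambda$. Elsewhere take $w=1$, $e=\mu=1/2$ and $\delta=0$. This adds at most two leaves to $e$, and $\delta$ has at most two leaves.

With probability at least $0.9$, at most $n_0$ subjects fall in the region. The two data laws are therefore within $1/4$ in total variation. The values of $\Delta_O$ differ by at least $3\theta\lambda/4$, and the two ICE functions have squared distance $\theta^2\lambda$. Both risks are thus at least $cK^\gamma/n$. Theorem 4 supplies the terms $n^{-1/2}$ and $J/n$. ∎

## Appendix D. Proof of Theorem 6

If $\kappa<1$, inverse probability weighting with the estimate $\hat e$ of Appendix C.1 is uniformly consistent. Its bias is at most $C\|\hat e-e\|$, and it does not use $w$. If $\iota\le\kappa$, $\kappa+\iota<2$ and $w$ is known, then $\int\hat\delta w$ is uniformly consistent by Theorem 3(b). These two cases cover the positive claims.

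The negative claim in (b) follows from Theorem 5. The negative claim in (a) follows from Theorem 4 when $\kappa>2$. In the remaining case, replace $J$ by $\min(J,K)$. Then $J\to\infty$ and $JK\ge n^{2+\varepsilon}$ for some $\varepsilon>0$.

For any $M$, the functions $1,u,\dots,u^M$ and $u/(1-u)$ are linearly independent on $[0,1/16]$. Hence there are two probability measures on this interval with the same first $M$ moments but different means of $u/(1-u)$. This moment matching device follows Lepski, Nemirovski, and Spokoiny (1999).

Let $\mathbf X$ be uniform. Cut $x_1$ into $J$ equal intervals, each with $b=\lfloor K/J\rfloor$ equal pieces. Draw $u_1,\dots,u_J$ independently from one of the two measures. On the pieces of interval $j$, use $Q_{\pm\sqrt{u_j}}$ with independent signs. By (7),
$$\Delta=-J^{-1}\sum_ju_j/(1-u_j),$$
which converges in probability to different constants under the two priors.

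Condition on the covariates and average over the signs. The likelihood from interval $j$ is a polynomial in $u_j$. Its degree is at most the largest number of disjoint pairs of subjects that each share a piece of that interval.

Some such degree exceeds $M$ with probability at most $J\{n^2/(J^2b)\}^{M+1}\le J(2n^{-\varepsilon})^{M+1}$. This tends to zero for large fixed $M$. Off that event, the two marginal likelihoods are equal. ∎

## Appendix E. Proof of Theorem 7

Replace each coordinate by its rank among the distinct values in the $m$ records, and put $\ell=\lceil\log_2m\rceil$. As in range searching (Bentley, 1980), the records in any box form a disjoint union of at most $(2\ell)^p$ dyadic rank boxes. Each record lies in $(\ell+1)^p$ dyadic rank boxes.

Keep the dyadic rank boxes that contain at least $\sigma m$ records. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of their indicators. Its rank is $r\le(\ell+1)^p/\sigma$.

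For a tree with $K'$ leaves, dropping the other boxes changes at most $K'(2\ell)^p\sigma m$ entries, each by at most one. By convexity, the vector $\mathbf e$ of propensities satisfies
$$m^{-1}\|(I-\Pi)\mathbf e\|_2^2\le K(2\ell)^p\sigma.\tag{11}$$

Imagine that all $m$ units have values of $(T,Y)$, and condition on the unordered collection of units. The $n$ complete records are a simple random sample from it. We can convert them into $n$ draws with replacement. To do so, draw $n$ indices uniformly from $\{1,\dots,m\}$ and assign successive complete records to the distinct indices.

Apply steps 1–3 of Algorithm 1 to these draws, with kernel $m\Pi_{ij}$ and $\hat w=1$. Let $V$ be $Y$ or $T$. The conditional mean of $P_2(VD)$ is $m^{-1}\mathbf V^t(I-\Pi)\mathbf T$. The variance calculation in the proof of Theorem 3(a) uses only that the operator is an orthogonal projection. It bounds the conditional variance by $C(1/n+r/n^2)$.

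Put $\boldsymbol\zeta=\mathbf T-\mathbf e$. The conditional mean equals
$$m^{-1}\mathbf V^t\boldsymbol\zeta+m^{-1}\mathbf V^t(I-\Pi)\mathbf e-m^{-1}\mathbf V^t\Pi\boldsymbol\zeta .$$
The first term estimates $E\{V(T-e)\}$ with mean absolute error at most $m^{-1/2}$. The second is bounded by the square root of the right side of (11). Since $\Pi$ depends only on the covariates, $E\|\Pi\boldsymbol\zeta\|_2^2\le(\ell+1)^p/\sigma$, which controls the third.

With $m_0=\min(m,n^2)$, the total mean absolute error is at most
$$Cn^{-1/2}+C\ell^{p/2}\{\sqrt{K\sigma}+(\sigma m_0)^{-1/2}\}.$$
Taking $\sigma=(Km_0)^{-1/2}$ and forming the ratio proves the upper bound.

For the lower bounds, extra covariate records carry no information when $\mathbf X$ is known to be uniform, so Theorem 4 covers $K\ge n^2$. For $K\ge m^{1+\varepsilon}$, reveal $(T,Y)$ for all $m$ units and apply Theorem 5 with sample size $m$. ∎

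## References

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

S. Athey and G. Imbens. Recursive partitioning for heterogeneous causal effects. *Proceedings of the National Academy of Sciences*, 113:7353–7360, 2016.

J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

P. Erdős, L. Lovász, and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. Academic Press, 1979.

M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*. North-Holland, 1992.

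D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49:3206–3227, 2021.

Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52:793–816, 2024.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

F. Li, K. L. Morgan, and A. M. Zaslavsky. Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*, 113:390–400, 2018.

S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

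G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22:925–965, 2020.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108:299–319, 2021.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243, 1963.

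X. Su, J. Kang, J. Fan, R. A. Levine, and X. Yan. Facilitating score and causal inference trees for large observational studies. *Journal of Machine Learning Research*, 13:2955–2994, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113:1228–1242, 2018.

F. Yi and J. Bradic. Balance-guided forest for causal effect estimation. arXiv:2611.05723, 2026.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
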